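# Equilibria of Coupled Charging-and-Driving Games: A Short Proof Without Water-Filling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the routing game of Sohet, Hayel, Beaude and Jeandin, Electric Vehicles (EV) share a road network with Gasoline Vehicles (GV) and pay the average cost of an optimally scheduled electricity load. Their main theorem states that a Wardrop Equilibrium (WE) exists, that it is unique if this price increases with the total charging need, and that the price does so exactly when the nonflexible load satisfies an explicit inequality. We give a short proof which never solves the scheduling problem and uses neither multipliers nor second derivatives. It covers all continuous, strictly increasing travel durations and all differentiable, strictly convex electricity costs. The uniqueness statement needs a correction: it holds for total arc flows, the charging need and all path costs, but can fail for the flows of each vehicle class. Under the same inequality, we describe the whole set of WE and show that class arc flows are unique for almost all tolls.

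## I. Introduction

### A. Motivation

The routes chosen by EV drivers determine how much energy they buy, and the price of this energy influences their routes. An operator who designs tolls or fares must predict the outcome of this feedback. It therefore needs to know that an equilibrium exists, and which quantities all equilibria have in common.

Sohet, Hayel, Beaude and Jeandin [1] addressed both questions on general networks, and obtained a test involving only electrical data. The aim of this paper is to derive their theorem from a few elementary inequalities.

### B. The game and its equilibrium theorem

Each driver in [1] minimizes the sum of a time cost, tolls and an energy cost. An *aggregator* spreads the total EV charging need over several time slots, on top of a nonflexible load, at least cost. The resulting average cost of electricity is the *charging unit price*. It depends on the EV flows of the entire network, so the game is *nonseparable*.

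The main theorem of [1], contained in its Props. 2–4, has three parts:

- local minima of a Beckmann function are WE, so a WE exists;
- the WE is unique if the charging unit price is increasing;
- this price is increasing if and only if the nonflexible load satisfies inequality (8) below.

In [1], a WE specifies the flow of each class on each arc. Read in this literal sense, the second part is false, since an EV and a GV may exchange two roads of equal length without affecting any cost (Sec. V-A). We prove the first and third parts as stated. We prove the second for total arc flows, the charging need and path costs, and we identify exactly the freedom left to class flows.

### C. Related works

The proof in [1] has four stages. The scheduling problem is solved by water-filling, with one formula for each number of active slots. The pieces are joined into a $C^1$ price function, whose convexity is obtained from its second derivative. Existence is derived from Karush–Kuhn–Tucker (KKT) conditions. Finally, uniqueness is argued from the Hessian of the Beckmann function.

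The closest later work is [2], by the same authors. It states uniqueness for total arc flows and charging needs, as we do, and proves it by a monotonicity argument. Its price is proportional to a *marginal* cost and is always increasing, so the third part of the theorem does not arise. It still uses the water-filling formula and KKT conditions. We know of no earlier proof of the whole theorem that avoids this formula.

Our tools are classical. The potential method is due to Beckmann, McGuire and Winsten [3], and the potential used here is that of [1]. Its first-order remainder is, in the convex case, a Bregman divergence [4]. The variational inequality for WE comes from Smith [5] and Dafermos [6]. Our treatment of the price combines the textbook comparison of marginal and average costs with the argument that a convex function divided by a positive affine one is quasiconvex [7, Sec. 3.4]. Nonuniqueness of class flows is well known in traffic assignment [8], [9], and a two-link example like ours appears in [10]. Generic uniqueness was studied for crowding games by Milchtaich [11]. None of these results is assumed below.

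The contributions are the following:

1. a direct proof of the price criterion, in which rescaling one optimal schedule replaces the first two stages of [1];
2. a derivation of existence, aggregate uniqueness and the set of WE from a single identity, which is Beckmann's argument with its remainder kept and replaces the last two stages;
3. two complements: when the criterion holds, class arc flows are unique for almost all tolls, and when it fails, even total flows are nonunique in some two-arc game.

Sec. II recalls the model. The whole proof of the theorem is in Secs. III and IV. Sec. V contains the counterexample and the complements, and Sec. VI concludes.

## II. The two-class routing game

**Notation.** Vectors are in bold. The classes are $s=e$ (EV) and $s=g$ (GV), and $\mathbb R_+=[0,\infty)$.

The network is a finite directed graph with arc set $\mathcal A$ and arc lengths $l_a>0$. Each Origin–Destination (O-D) pair $k$ has a demand $D_k\ge0$ and a finite nonempty set of paths $\mathcal R_k$. We set $\delta_{a,r}=1$ if path $r$ contains arc $a$, and $\delta_{a,r}=0$ otherwise. The class proportions $X_e,X_g\ge 0$ sum to one. A path flow $\mathbf f=(f_{r,s})$ is *feasible* if

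$$
f_{r,s}\ge 0,\qquad \sum_{r\in\mathcal R_k}f_{r,s}=X_sD_k\qquad\text{for all }k,s. \tag{1}
$$

Feasible flows form a nonempty compact set $\mathcal F$. The class arc flows, total arc flows and charging need are

$$
x_{a,s}=\sum_r\delta_{a,r}f_{r,s},\qquad x_a=x_{a,e}+x_{a,g},\qquad L_e=m_e\sum_a l_ax_{a,e}, \tag{2}
$$

where $m_s>0$ is the consumption of class $s$ per unit of distance. These are linear functions of $\mathbf f$. We write $x_{a,s}(\mathbf h)$, $x_a(\mathbf h)$ and $L_e(\mathbf h)$ for their values at any real vector $\mathbf h=(h_{r,s})$.

A vehicle of class $s$ on path $r$ pays

$$
c_{r,s}(\mathbf f)=\sum_a\delta_{a,r}\big(\tau d_a(x_a)+t_{a,s}+l_am_s\lambda_s\big). \tag{3}
$$

Here $\tau>0$ is the value of time, $t_{a,s}\in\mathbb R$ is a toll, $\lambda_g$ is a constant fuel price, and $\lambda_e=\lambda_e(L_e)$ is defined in Sec. III. Each travel duration $d_a$ is assumed continuous and strictly increasing on $\mathbb R_+$. This includes the functions $d_a^0[1+\alpha(x_a/C_a)^\beta]$ used in [1].

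The total spending on tolls and fuel is the linear function

$$
P(\mathbf h)=\sum_{a,s}t_{a,s}\,x_{a,s}(\mathbf h)+\lambda_gm_g\sum_al_a\,x_{a,g}(\mathbf h).
$$

Multiplying (3) by $h_{r,s}$ and summing gives

$$
\mathbf c(\mathbf f)\cdot\mathbf h=\tau\sum_a d_a(x_a)\,x_a(\mathbf h)+\lambda_e(L_e)\,L_e(\mathbf h)+P(\mathbf h), \tag{4}
$$

where $x_a$ and $L_e$ without an argument refer to $\mathbf f$.

## III. Charging price: a rescaling approach

Each time slot $t\in\{1,\dots,T\}$ has a nonflexible load $\ell_{0,t}\ge0$ and an electricity cost function $\varphi_t$, assumed differentiable and strictly convex on $\mathbb R_+$. As in [1], the total nonflexible load $L_0=\sum_t\ell_{0,t}$ is taken to be positive.

A charging schedule $\mathbf z\in\mathbb R_+^T$ costs $\Phi(\mathbf z)=\sum_t\varphi_t(\ell_{0,t}+z_t)$. The least cost of serving a need $L\ge0$ is

$$
\mathcal V(L)=\min\Big\{\Phi(\mathbf z):\ \mathbf z\in\mathbb R_+^T,\ \sum_tz_t=L\Big\}, \tag{5}
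$$

and the charging unit price is

$$
\lambda_e(L)=\frac{\mathcal V(L)}{L_0+L}. \tag{6}
$$

This price is continuous on $\mathbb R_+$. Indeed, $\mathcal V(L)$ is the minimum of the jointly continuous function $\Phi(L\mathbf w)$ over $\mathbf w$ in a fixed compact set, the unit simplex.

Let $\mu=\min_t\varphi_t'(\ell_{0,t})$ be the lowest marginal cost before any EV is charged.

**Proposition 1.** *If*

$$
\lambda_e(0)\le\mu, \tag{7}
$$

*then $\lambda_e$ is strictly increasing on $\mathbb R_+$. Otherwise, there are $0<K<L$ with $\lambda_e(K)>\lambda_e(L)$.*

*Proof.* Assume (7). Let $0\le K<L$, and let $\mathbf z$ be an optimal schedule for $L$. A strictly convex function lies strictly above its tangents away from the point of contact, and $\mathbf z\neq\mathbf 0$. Thus

$$
\mathcal V(L)=\Phi(\mathbf z)>\mathcal V(0)+\mu L\ge\lambda_e(0)\,(L_0+L),
$$

that is, $\lambda_e(0)<\lambda_e(L)$. Put $\theta=K/L<1$. The schedule $\theta\mathbf z$ serves the need $K$, so convexity of $\Phi$ gives

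$$
\begin{aligned}
\mathcal V(K)&\le(1-\theta)\,\Phi(\mathbf 0)+\theta\,\Phi(\mathbf z)\\
&=(1-\theta)L_0\,\lambda_e(0)+\theta(L_0+L)\,\lambda_e(L)\\
&<(L_0+K)\,\lambda_e(L).
\end{aligned}
$$

Hence $\lambda_e(K)<\lambda_e(L)$.

Assume now that $\mu<\lambda_e(0)$. Placing the whole need in a slot that attains $\mu$ gives, for small $L>0$,

$$
\mathcal V(L)\le\mathcal V(0)+\mu L+o(L)<\lambda_e(0)\,(L_0+L).
$$

Fix such an $L$. Then $\lambda_e(L)<\lambda_e(0)$, and by continuity $\lambda_e(L)<\lambda_e(K)$ for small $K>0$. ∎

In particular, it makes no difference whether "increasing" is meant strictly or weakly, on $[0,\infty)$ or on $(0,\infty)$. Each version is equivalent to (7).

To recover the criterion of [1], take $\varphi_t(\ell)=\eta_t\ell^n$ with $\eta_t>0$, and number the slots so that slot 1 attains $\mu$. Then (7) reads

$$
\sum_t\eta_t\ell_{0,t}^{\,n}\le n\,\eta_1\ell_{0,1}^{\,n-1}\sum_t\ell_{0,t}.
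$$

This fails if $\ell_{0,1}=0$. Otherwise it is equivalent to

$$
\frac{\sum_t(\eta_t/\eta_1)\,(\ell_{0,t}/\ell_{0,1})^n}{\sum_t\ell_{0,t}/\ell_{0,1}}\le n. \tag{8}
$$

This is the condition of [1, Prop. 2], stated there for $n\ge2$ and obtained here for every real $n>1$.

## IV. Equilibrium routing with energy cost

**Definition 1.** A flow $\mathbf f\in\mathcal F$ is a *Wardrop Equilibrium* if, for every class $s$, every O-D pair $k$ and all $r,r'\in\mathcal R_k$,

$$
f_{r,s}>0\ \Longrightarrow\ c_{r,s}(\mathbf f)\le c_{r',s}(\mathbf f). \tag{9}
$$

In our notation, the Beckmann function of [1] is

$$
\mathcal B(\mathbf f)=\tau\sum_a\int_0^{x_a}d_a(u)\,\mathrm du+\int_0^{L_e}\lambda_e(u)\,\mathrm du+P(\mathbf f). \tag{10}
$$

**Proposition 2 (main result).**

*(i) Every local minimizer of $\mathcal B$ on $\mathcal F$ is a WE, and a WE exists.*

*(ii) Suppose that $\lambda_e$ is increasing, or equivalently that (7) holds. Then the WE are exactly the global minimizers of $\mathcal B$ on $\mathcal F$. Given one WE $\mathbf f$, a flow $\mathbf f'\in\mathcal F$ with total arc flows $x_a'$ and charging need $L_e'$ is a WE if and only if*

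$$
x_a'=x_a\ \text{ for all }a,\qquad L_e'=L_e,\qquad P(\mathbf f')=P(\mathbf f). \tag{11}
$$

*In particular, total arc flows, the charging need, the charging unit price and all path costs are the same at every WE.*

*Proof.* By (4) and (10), all $\mathbf f,\mathbf f'\in\mathcal F$ satisfy

$$
\mathcal B(\mathbf f')-\mathcal B(\mathbf f)=\mathbf c(\mathbf f)\cdot(\mathbf f'-\mathbf f)+\Delta, \tag{12}
$$

where

$$
\Delta=\tau\sum_a\int_{x_a}^{x_a'}\big(d_a(u)-d_a(x_a)\big)\,\mathrm du+\int_{L_e}^{L_e'}\big(\lambda_e(u)-\lambda_e(L_e)\big)\,\mathrm du .
$$

(i) Suppose that $\mathbf f$ violates (9) for some $s,r,r'$. Obtain $\mathbf f'\in\mathcal F$ by moving a small mass $\varepsilon>0$ of class $s$ from $r$ to $r'$. Continuity of $d_a$ and $\lambda_e$ gives $\Delta=o(\varepsilon)$, so

$$
\mathcal B(\mathbf f')-\mathcal B(\mathbf f)=\varepsilon\big(c_{r',s}(\mathbf f)-c_{r,s}(\mathbf f)\big)+o(\varepsilon)<0 .
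$$

Thus $\mathbf f$ is not a local minimizer. The continuous function $\mathcal B$ has a minimizer on the compact set $\mathcal F$, and this minimizer is therefore a WE.

(ii) Let $\mathbf f$ be a WE and $\mathbf f'\in\mathcal F$. At the fixed costs $\mathbf c(\mathbf f)$, the flow $\mathbf f$ sends every demand along cheapest paths, so $\mathbf c(\mathbf f)\cdot(\mathbf f'-\mathbf f)\ge0$. The functions $d_a$ are strictly increasing, and so is $\lambda_e$ by Prop. 1. Hence each integral in $\Delta$ is positive unless its endpoints coincide, whichever endpoint is the larger.

By (12), every WE therefore minimizes $\mathcal B$, and (i) gives the converse. If $\mathbf f'$ is also a WE, then $\mathcal B(\mathbf f')=\mathcal B(\mathbf f)$, which forces $\Delta=0$. This gives the first two conditions of (11), and (10) then gives the third. Conversely, (11) implies $\mathcal B(\mathbf f')=\mathcal B(\mathbf f)$, so $\mathbf f'$ is a minimizer and hence a WE. The claim on path costs follows from (3). ∎

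This completes the proof of the theorem. Only continuity of $\lambda_e$, and its strict monotonicity in (ii), were used in this section. So the conclusions also hold for power costs with $L_0=0$, where homogeneity gives $\lambda_e(L)=\mathcal V(1)L^{n-1}$.

## V. Examples and complements

This section shows how far uniqueness extends. It is not needed for Props. 1 and 2.

### A. Class flows need not be unique

Take one O-D pair with unit demand, two identical parallel arcs $a$ and $b$, no tolls, and $X_e=X_g=\tfrac12$. Use a constant nonflexible load and the same quadratic cost in every slot, so that (8) reads $1\le2$. For $\theta\in[0,\tfrac12]$, set

$$
x_{a,e}=x_{b,g}=\theta,\qquad x_{b,e}=x_{a,g}=\tfrac12-\theta .
$$

Both arcs carry a total flow of $\tfrac12$, so each class is indifferent between them. All these flows are WE, although $\lambda_e$ is strictly increasing.

The function $\mathcal B$ is constant on this segment, so it is not strictly convex. The proof of [1, Prop. 4] tests the Hessian only along directions that move one class at a time, which does not imply positive definiteness.

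### B. Class flows are unique for almost all tolls

The literal statement of [1] does hold outside an exceptional set of toll vectors $\mathbf t=(t_{a,s})$.

**Proposition 3.** *There is a finite union $\mathcal Z$ of proper linear subspaces of $\mathbb R^{\mathcal A\times\{e,g\}}$, depending only on the network, its path sets and its arc lengths, with the following property. If (7) holds and $\mathbf t\notin\mathcal Z$, then all WE have the same class arc flows $\mathbf x=(x_{a,s})$.*

*Proof.* For a set $S$ of pairs $(r,s)$, let $U_S$ be the space of vectors $\mathbf h$ supported in $S$ such that

$$
\sum_{r\in\mathcal R_k}h_{r,s}=0\ \text{ for all }k,s,\qquad x_a(\mathbf h)=0\ \text{ for all }a,\qquad \sum_al_ax_{a,e}(\mathbf h)=0 .
$$

Put $W_S=\{\mathbf x(\mathbf h):\mathbf h\in U_S\}$. Let $\mathcal Z$ be the union of the orthogonal complements $W_S^\perp$ over those $S$ for which $W_S\ne\{\mathbf 0\}$.

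Suppose that (7) holds and that two WE $\mathbf f,\mathbf f'$ have different class arc flows. By Prop. 2 they have a common cost vector $\mathbf c$. Let $S$ consist of the pairs $(r,s)$ such that $r$ is a cheapest path of its O-D pair for class $s$. By (1), (9) and (11), we have $\mathbf f'-\mathbf f\in U_S$, so $W_S\ne\{\mathbf 0\}$.

Let $\mathbf h\in U_S$. For each O-D pair and class, the entries of $\mathbf h$ sum to zero and are supported on paths of equal cost. Hence $\mathbf c\cdot\mathbf h=0$. Moreover,

$$
\sum_al_ax_{a,g}(\mathbf h)=-\sum_al_ax_{a,e}(\mathbf h)=0,
$$

so (4) reduces to $\mathbf c\cdot\mathbf h=\mathbf t\cdot\mathbf x(\mathbf h)$. Therefore $\mathbf t\in W_S^\perp\subseteq\mathcal Z$. ∎

### C. Sharpness of the price criterion

No weaker condition on the electrical data ensures unique total flows in every game.

**Proposition 4.** *If (7) fails, then some game with the same electrical data, two parallel arcs and only EV has two WE with different total arc flows and different charging needs.*

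*Proof.* By Prop. 1, choose $0<K<L$ with $\lambda_e(K)>\lambda_e(L)$. Take unit demand, $X_e=1$, and parallel arcs $a,b$ with $m_el_a=K$ and $m_el_b=L$. Give both arcs the same duration function $d$. (In the setting of [1], take equal capacities and speed limits proportional to lengths.) Set $t_{b,e}=0$ and

$$
t_{a,e}=\tfrac12(L-K)\big(\lambda_e(K)+\lambda_e(L)\big).
$$

The charging need is $K$ if all vehicles use $a$, and $L$ if all use $b$. In both cases, the cost of the empty arc minus that of the used arc is

$$
\tfrac12(L-K)\big(\lambda_e(K)-\lambda_e(L)\big)-\tau\big(d(1)-d(0)\big).
$$

This is positive for small $\tau>0$, and both flows are then WE. ∎

## VI. Conclusion

The equilibrium analysis of [1] does not require the optimal charging schedule, although the water-filling formula remains useful for computation. With differentiable, strictly convex electricity costs, the charging unit price is increasing exactly when the average cost of the nonflexible load does not exceed its lowest marginal cost. With continuous, strictly increasing durations, identity (12) gives existence in all cases, and determines the set of WE under this criterion.

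An operator can then predict congestion and charging demand without ambiguity. An objective that distinguishes the classes, such as local pollution, may still take several values on the set (11), but only for tolls in a set of measure zero.
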